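# Privacy Limits in Power-Law Bipartite Networks with Pseudonymous Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A-ITS attack of Shariatnasab, Shirani and Anwar uses group sizes to speed up fingerprinting in power-law bipartite networks. It also assumes that each queried group can be located in the attacker's scan. This work determines how far sizes can replace that assumption. Groups are queried under secret pseudonyms which display only their sizes, and the platform may round the sizes by trimming members. The attacker pools the fingerprints of $m^\kappa$ uniformly chosen victims among $m$ users, where $\kappa<1$. For the sparse popularity-based model with fixed exponent $\alpha>2$, we find the exact threshold on $\kappa$ for naming $m^y$ victims with a constant fraction of the names correct. The lower bound allows unlimited noiseless queries and computation. Without rounding, the threshold for the first victim is $(\alpha-2)/(\alpha-1)$. With sizes rounded to powers of two, no $\kappa<1$ suffices if $\alpha\ge3$. If $\alpha<3$, the threshold becomes $\min_{g\in\mathbb N}(1+(g-1)^2(\alpha-2))/g<1$, and it is attained by exhaustive search.

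## I. Introduction

In an active fingerprinting attack, the attacker queries the group memberships of an anonymous victim and looks up the responses in a scan of a user–group network. Wondracek et al. [2] demonstrated the attack, and its query cost was analyzed in [3], [4]. Shariatnasab, Shirani and Anwar [1] studied it in a popularity-based model with power-law group sizes. They argued that an individual fingerprint is nearly memoryless, and proposed the augmented information threshold strategy (A-ITS), which queries groups in decreasing order of size.

The A-ITS uses two kinds of side information: the size of each queried group, and its identity in the scan. We ask *how much of the attack survives when only the sizes are available.* A single victim then reveals only a list of sizes. Several victims also reveal which pseudonyms they share, and the attacker may search the scan for this pattern. The answer therefore depends on the memory across fingerprints.

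Withholding attribute identifiers was raised as a countermeasure by Narayanan and Shmatikov [5]. Kumar et al. [6] attacked hashed query logs using token statistics, and Giannotti et al. [7] proposed making item frequencies indistinguishable. Information-theoretic limits are known for database alignment [8], including the use of column histograms to resolve columns [9]. The closest mathematical results concern correlated Erdős–Rényi graphs [10], [11] and subgraphs hidden in Erdős–Rényi graphs [12], [13]. They do not cover our setting, in which a vanishing fraction of the rows of a heavy-tailed matrix is observed, both rows and columns are unlabeled, and a single named victim counts as a breach.

For the model of [1] with fixed parameters and $m^\kappa$ uniformly chosen victims, $\kappa<1$, our contributions are the following.

- We prove a lower bound on the number of victims needed to name $m^y$ of them with constant precision. It holds for every $\alpha>2$ and every level of size rounding (Theorem 1).
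- We construct an attack with the same exponent (Theorem 2). It runs in polynomial time on the unmodified network, and may use exhaustive search under coarse rounding.
- We show that a prescribed victim cannot be deanonymized for any $\kappa<1$. Below the first-victim threshold, the pooled fingerprints are asymptotically independent of the scan, given the sizes.
- We show that rounding sizes to a geometric grid protects all victims for every $\kappa<1$ if and only if $\alpha\ge3$ (Corollary 2).

The lower bound uses the planting trick [14] in the Bayesian form of [15], [13], together with a truncated second moment organized by cycles, as in [10], [11]. Counts of unlabeled graphs also govern correlation testing in [16]. The steps specific to our problem are a count of the patterns present in a heavy-tailed sample and a trace bound for groups of fixed size.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $(x)_t=x(x-1)\cdots(x-t+1)$. Logarithms are natural. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. We set $\Lambda=\lceil2\log m/\log\log m\rceil$, so that $B^\Lambda=m^{o(1)}$ for every constant $B$.

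## II. Graph Model, Size Distribution, and Joint Fingerprint Memory

### A. Popularity-Based Graphs with Rounded Sizes

Fix $\alpha>2$, $\mu\in\mathbb N$ and $\beta>0$. The model of [1] has $n$ groups and $m=\beta n$ users. The groups have independent initial popularities with $P(\tau_j=i)\propto i^{-\alpha}$, $i\in[m]$. In each of $\Delta=\mu n$ steps, a group is picked with probability proportional to $\tau_j$ plus the number of times it was picked before. It gains a uniformly chosen non-member, if one exists.

**Definition 1 (Rounding).** A grid of resolution $s\in[0,1]$ is a fixed integer sequence $1=d_1<d_2<\cdots$ with $d_{i+1}-d_i=\Theta(d_i^{1-s})$. Rounding removes uniformly chosen members from each nonempty group until its size lies in the grid.

The unmodified network has $d_i=i$ and $s=1$. The grid $d_{i+1}=\lceil(1+\epsilon)d_i\rceil$ has $s=0$ and removes at most a fraction $\epsilon$ of each group.

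Let $G$ be the rounded graph, with member sets $S_j$ and sizes $D_j$. Given the sizes, the $S_j$ are independent uniform subsets of $[m]$. Throughout, let
$$\delta=\alpha-2,\qquad \gamma_0=\frac{\delta}{1+\delta},\qquad \theta_0=\frac{s}{s+\delta}.$$

### B. Size Distribution

Let $n_d$ be the number of groups of size $d$, and let $\nu_d=dn_d/m$.

**Definition 2 (Regular Sizes).** For $\gamma,\theta\in(0,1)$, the sizes are $(\gamma,\theta)$-regular with constant $C_0\ge1$ if
$$\frac1m\sum_jD_j^{1/(1-\gamma)}\le C_0,\qquad \sum_{d\ge1}\nu_d^\theta\le C_0. \tag{1}$$

**Proposition 1 (Group Sizes).**

(a) If $0<\gamma<\gamma_0$ and $\theta_0<\theta<1$, both left sides in (1) are bounded in probability.

(b) There is a constant $L$ such that, for fixed $0<x<1/(\alpha-1)$, the set $\mathcal J_x=\{j:m^x/L\le D_j\le Lm^x\}$ has $\Theta(m^{1-(\alpha-1)x})$ elements w.h.p. If also $x<1/\alpha$, then w.h.p. each size occurs $O(m^{1-(\alpha-1+s)x})$ times in $\mathcal J_x$.

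*Proof.* See Appendix A.

### C. Memory in Pooled Fingerprints

Let $k=\lfloor m^\kappa\rfloor$ with $\kappa\in[0,1)$ fixed, and let $p=k/m$. Victim $i\in[k]$ is user $\phi(i)$, where $\phi:[k]\to[m]$ is a uniform injection independent of the graph.

**Definition 3 (Pooled Fingerprint).** The pooled fingerprint $H=H_\phi$ is the multiset of pairs $(D_j,\phi^{-1}(S_j))$ over the nonempty groups. For $C\subseteq[k]$, the restriction $H|_C$ replaces each $(d,A)$ by $(d,A\cap C)$ and discards pairs whose set is empty. The *pattern* of $C$ is $H|_C$ up to relabeling of the victims.

For $u\in[0,1]$, let $b(u)=u+\gamma(1-u)$. For integers $g\ge0$, define
$$F_g(u)=u+g\gamma(1-u)+(1-\theta)\bigl(1-g\,b(u)\bigr)^+,\qquad 
\kappa_{\gamma,\theta}(y)=\min_{y\le u\le1}\ \min_{g\ge0}F_g(u). \tag{2}$$
Only $g\le1+1/\gamma$ matter, so $\kappa_{\gamma,\theta}(y)$ is continuous in $(\gamma,\theta,y)$. Hence, if $\kappa<\kappa_{\gamma,\theta}(y)$, there is $\eta>0$ with
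$$\kappa+5\eta\le F_g(u)\quad\text{for all }g\ge0\text{ and }(y-\eta)^+\le u\le1. \tag{3}$$

In the next two propositions, the sizes are fixed and satisfy (1) with a fixed $C_0$, and $m$ is large.

**Proposition 2 (Few Patterns Occur).** Assume (3), and let $c_0=m^{(y-\eta)^+}$. There are sets of patterns $\mathcal T_c$, depending only on the sizes and the parameters, with
$$|\mathcal T_c|\le(m^{-\eta}/p)^c,\qquad c_0\le c\le k,$$
such that w.h.p. $H$ is *good*: each victim has at most $\Lambda$ groups, and each set of $c\ge c_0$ victims has its pattern in $\mathcal T_c$.

*Proof.* See Appendix B.

Two injections $\phi,\phi'$ define a partial injection $\pi=\phi^{-1}\circ\phi'$ on $[k]$, which splits $[k]$ into cycles and paths. The next proposition shows that the paths contribute almost nothing to the second moment. This is needed when $\kappa>1/2$, since two random victim sets then share polynomially many users.

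**Proposition 3 (Only Cycles Carry Memory).** Fix $\phi,\phi'$, and let $C$ be the union of the cycles of $\pi$. Let $Z$ be the number of distinct positive sizes. For every possible restriction $T$ to $C$, consisting of $|T|$ pairs,
$$\sum_{\mathsf h:\ \mathsf h|_C=T}P(H_{\phi'}=\mathsf h\mid H_\phi=\mathsf h)\le\mathbf 1\{\pi\text{ preserves }T\}\,\exp\bigl(8p(|T|+Z\log(en))\bigr).$$

*Proof.* See Appendix C.

## III. Pooled Attacks and Their Fundamental Limits

### A. Attack Scenario

**Ground-Truth and Scanned Graph:** The ground-truth is $G$. The attacker knows $G$, including the user identities.

**Pseudonyms:** The query interface renames the groups by a secret uniform permutation, common to all victims. It displays the size of each group.

**Query Responses:** The attacker may ask whether any victim belongs to any pseudonymous group. Asking every query reveals $H$, so an attack is a possibly randomized function of $(G,H)$.

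**Definition 4 (Exposure).** An attack selects some victims and names one user for each. It achieves *$(y,\rho)$-exposure* if it selects at least $m^y$ victims and at least a fraction $\rho$ of its names are correct.

In particular, $y=0$ covers naming a single victim of the attacker's choice. Define
$$\kappa^*(y)=\kappa_{\gamma_0,\theta_0}(y).$$

**Theorem 1 (Lower Bound).** Fix $y\in[0,1)$ and $\rho>0$. If $\kappa<\kappa^*(y)$, the probability of $(y,\rho)$-exposure tends to zero, uniformly over all attacks. If $\kappa<\kappa^*(0)$, then in addition
$$\|P_{G,H\mid D^n}-P_{G\mid D^n}\otimes P_{H\mid D^n}\|_{TV}\to0\quad\text{in probability},$$
where $D^n=(D_1,\dots,D_n)$.

*Proof.* See Appendix D.

### B. Size-Based Pooled Attack Strategy

The attack uses integers $g\ge0$ and $J\ge1$, a small $\eta>0$, and two disjoint size ranges. Groups in the upper range are *hubs*, and there are $N$ of them. Groups in the lower range are *markers*.

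A user is *eligible* if she belongs to exactly $g$ hubs and exactly $J$ markers. Her *tag* is the multiset of the sizes of her markers. She is *usable* if, in addition, fewer than $N^gm^{-\eta/2}$ other eligible users have her tag. The attacker proceeds as follows.

1. Query all hubs and markers for every victim, and select the usable victims.
2. Find a bijection $\sigma$ from pseudonymous hubs to scanned hubs with this property: for every selected victim, with hub set $A$, some eligible user has her tag and hub set $\sigma(A)$.
3. Name such a user for each selected victim.

The true correspondence satisfies Step 2, so a solution always exists.

**Theorem 2 (Matching Attack).** Fix $y\in[0,1)$ and $\rho<1$. If $\kappa^*(y)<\kappa<1$, the parameters can be chosen so that the attack achieves $(y,\rho)$-exposure w.h.p., using $m^{1-\Omega(1)}$ queries per victim. If $s\ge3-\alpha$, it can be run in polynomial time.

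*Proof.* See Appendix E.

To interpret (2), suppose that the $m^u$ largest groups had been identified. A user lies in $g$ of them with probability about $m^{-g\gamma(1-u)}$, and $g$ typical such groups share about $m^{1-gb(u)}$ members. When this number is large, tags single out about its $\theta$-th power. So about $m^{u+\kappa-F_g(u)}$ victims could be named. These victims must outnumber the $m^u$ groups in order to determine the correspondence.

**Corollary 1 (Unmodified Network).** For $s=1$,
$$\kappa^*(y)=\min\Bigl\{y+\frac{\alpha-2}{\alpha-1},\ 1-\frac{1-y}{(\alpha-1)^2}\Bigr\}.$$
The first term is attained by treating victims separately. Pooling improves the exponent of the number of named victims exactly when $\kappa>1-\frac1{\alpha(\alpha-1)}$.

**Corollary 2 (First Victim).** For every $s\in[0,1]$,
$$\kappa^*(0)=\min\Bigl\{\frac{\alpha-2}{\alpha-2+s},\ \min_{g\ge1}\frac{1+(g-1)^2(\alpha-2)}{g}\Bigr\}. \tag{4}$$
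For $s=0$, this equals one if and only if $\alpha\ge3$.

**Corollary 3 (Prescribed Victim).** For every $s$ and every $\kappa<1$, the probability that any attack correctly names victim $1$ tends to zero.

*Proof of the corollaries.* See Appendix F.

**Remark 1.** The exposure bound in Theorem 1 also covers an attacker who holds the untrimmed graph, since that graph can be simulated given $G$. It likewise covers hidden sizes, and response noise whose law is common to all users. Theorem 2 tolerates independent binary symmetric noise with fixed crossover probability below $1/2$, by repeating each query $O(\log m)$ times.

## IV. Numerical Examples

The table evaluates (4). Its last three columns use the values of $\alpha$ simulated in [1].

| $\kappa^*(0)$ | $\alpha=2.1$ | $\alpha=2.5$ | $\alpha=3$ | $\alpha=5$ | $\alpha=10$ |
|---|---|---|---|---|---|
| $s=1$ | $1/11$ | $1/3$ | $1/2$ | $3/4$ | $8/9$ |
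| $s=1/2$ | $1/6$ | $1/2$ | $2/3$ | $6/7$ | $16/17$ |
| $s=0$ | $7/15$ | $3/4$ | $1$ | $1$ | $1$ |

The second term in (4) does not depend on $s$, so it caps the protection that rounding can give. It is piecewise linear in $\alpha$, with infinitely many pieces accumulating at $\alpha=2$. Exposure through this term is abrupt. For $\alpha=2.1$ and $s=0$, no victim can be named when $\kappa<7/15$, while at least $m^{4/15}$ can be named when $\kappa>7/15$.

## V. Conclusion

We determined the exponent of the number of victims needed for deanonymization in the popularity-based model when queried groups are known only by size. For $\kappa<1$, sizes cannot replace group identities in an attack on a prescribed victim, although they can expose polynomially many atypical victims. We did not treat the critical case $\kappa=\kappa^*(y)$, a linear number of victims, or non-uniform victims. Whether a polynomial-time attack attains $\kappa^*(y)$ when $s<3-\alpha$ remains open.

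## Appendix A: Proof of Proposition 1

Let $X_j$ be the number of picks of group $j$, and let $Y=\sum_j\tau_j\ge n$. Given the $\tau_j$, the picks form a Pólya urn.

(a) For every integer $r\ge1$,
$$E[(X_j)_r\mid\tau]=(\Delta)_r\prod_{i=0}^{r-1}\frac{\tau_j+i}{Y+i}\le r!\,(\mu\tau_j)^r.$$
By Jensen's inequality, $E[X_j^a\mid\tau]=O(\tau_j^a)$ for fixed $a>1$. Since $D_j\le X_j$, the quantity $m^{-1}\sum_jD_j^a$ has bounded mean for every $a<\alpha-1=1/(1-\gamma_0)$.

Choose such an $a$ with $(a-1)\theta>s(1-\theta)$, which is possible because $\theta>\theta_0$. Suppose $\sum_jD_j^a\le Bm$. An interval $[R,2R)$ contains $O(R^s)$ grid points, and their total $\nu$-mass is at most $BR^{1-a}$. Hölder's inequality gives
$$\sum_{R\le d<2R}\nu_d^\theta=O\bigl(B^\theta R^{s(1-\theta)-(a-1)\theta}\bigr),$$
which is summable over dyadic $R$.

(b) W.h.p. $Y=\Theta(n)$. Put $t=\Delta/(\Delta+Y)$. Given $\tau$, the $X_j$ are distributed as independent negative binomial variables with mass functions
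$$f_{\tau_j}(i)=\binom{\tau_j+i-1}{i}(1-t)^{\tau_j}t^i,$$
conditioned on their sum being $\Delta$. By Stirling's formula, this event has probability $\Theta(n^{-1/2})$. So bounds that fail with probability $m^{-\omega(1)}$ transfer from the independent variables.

The $j$th independent variable is a sum of $\tau_j$ geometric variables of mean $\Theta(1)$. Chernoff bounds give $X_j=O(\tau_j+\log^2m)$ for all $j$, and $X_j=\Theta(\tau_j)$ whenever $\tau_j\ge\log^2m$. The same holds for $D_j$, because $\tau_j\le m$ and rounding changes a size by a bounded factor.

For large $L$, the set $\mathcal J_x$ therefore contains every group with $\tau_j\in[m^x,2m^x]$. It contains only groups with $\tau_j\in[m^x/L',L'm^x]$, for some constant $L'$. The numbers of groups in these two ranges are binomial with mean $\Theta(m^{1-(\alpha-1)x})$, which proves the first claim.

If $x<1/\alpha$, then w.h.p. each popularity in the second range occurs $O(m^{1-\alpha x})$ times. For every $i$, we have $\sum_{\tau\ge1}f_\tau(i)=(1-t)/t=O(1)$. By a further Chernoff bound, each value of $X_j$ occurs $O(m^{1-\alpha x})$ times among these groups. Each relevant grid point receives $O(m^{(1-s)x})$ values, which proves the second claim. ∎

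## Appendix B: Proof of Proposition 2

Put $a=1/(1-\gamma)$. A user has at least $\Lambda$ groups with probability at most $C_0^\Lambda/\Lambda!=m^{-2+o(1)}$. So w.h.p. no user does. We repeatedly use that a group of size $d$ contains $t$ given users with probability at most $(d/m)^t$. The notation $m^{o(c)}$ means $(m^{o(1)})^c$, uniformly in $c$.

**Step 1: Dense victim sets.** An *$h$-core* is a nonempty set of victims in which everyone belongs to at least $h$ groups containing another victim of the set. Let $\gamma'=\min(\gamma,1/2)$ and $a'=1/(1-\gamma')=\min(a,2)$.

Fix $t$ victims, and let $N_j$ of them lie in group $j$. With $\lambda=(m/t)^{\gamma'}$ and $v_j=\lambda tD_j/m$,
$$E\lambda^{N_j\mathbf 1\{N_j\ge2\}}\le e^{v_j}-v_j\le e^{\min(v_j,v_j^2)}\le e^{v_j^{a'}},\qquad \sum_jv_j^{a'}\le C_0t.$$
An $h$-core has $\sum_jN_j\mathbf 1\{N_j\ge2\}\ge ht$. So the expected number of $h$-cores of size $t$ is at most
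$$\binom kt\lambda^{-ht}e^{C_0t}\le\bigl(e^{C_0+1}p\,(m/t)^{1-h\gamma'}\bigr)^t.$$
Hence w.h.p. there is no $h$-core of size $t$ for any pair $(h,t)$ with
$$2\le h\le1+1/\gamma,\qquad p\,(m/t)^{1-h\gamma'}\le m^{-\eta}. \tag{5}$$
We work on this event and on the event that all user degrees are at most $\Lambda$.

Now fix $c=m^u\in[c_0,k]$, and put $b=b(u)$ and $h=\lfloor1/b\rfloor+1$. For $g\le h-1$ we have $F_g(u)=1-(g-1)u-\theta(1-gb)$, so (3) gives
$$p\,c^{g-1}m^{\theta(1-gb)}\le m^{-5\eta},\qquad0\le g\le h-1. \tag{6}$$
For $g=h$, (3) gives $p(m/c)^{1-h\gamma}\le m^{-5\eta}$. Since $F_1(1)=1$, it also gives $p\le m^{-5\eta}$. Use the first of these bounds if $\gamma\le1/2$ and the second otherwise. In both cases (5) holds for all $t\in[c/\log^2m,\,c]$.

**Step 2: Encoding.** Let $D_*=(m\log m/c)^{1/a}=m^{1-b+o(1)}$. Call a group *large* if its size exceeds $D_*$, and *small* otherwise. By (1),
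$$\sum_{j\text{ large}}(D_j/D_*)^x\le C_0c/\log m\le c\qquad\text{for }0\le x\le a. \tag{7}$$

Consider the bipartite graph formed by $c$ victims and their groups. A component with no large group and no cycle is a *free tree*. Root it at a victim, and encode it as a plane tree with its group sizes. If it has $t$ victims, give this code the weight
$$w=mD_*^{t-1}\prod_{\text{groups}}\nu_{\text{size}}.$$

Let $\Gamma$ be the union of the other components. Suppose it has $c'$ victims, $V$ small groups and $E$ edges. Choose a spanning subgraph whose components are trees with exactly one large group, or unicyclic graphs with no large group. This subgraph has $c'+V$ edges. Call the remaining $r=E-V-c'$ edges *extra*.

To bound $r$, repeatedly delete a victim who shares at most $h-1$ groups with the remaining victims, together with her unshared groups. Each deletion lowers the number of edges minus the number of groups by at most $h-1$. What remains is empty or an $h$-core, so it has fewer than $c/\log^2m$ victims. Counting large groups by (7), we obtain
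$$r\le(h-2)c'+(C_0+1)c/\log m. \tag{8}$$

Root each tree of the spanning subgraph at its large group. In each unicyclic component, delete a cycle edge between a group $j$ and a victim $i$, root at $j$, and attach to $i$ a marked leaf standing for $j$. Every victim now has a parent group, and every small group appears exactly once as a non-root vertex. Order the children of each large group by victim index.

The code of $\Gamma$ records:

- the marked plane forest, beginning with one possibly trivial tree for each large group of $G$, in a fixed order;
- the size of each non-root group vertex;
- for each victim, the other endpoints of her extra edges.

Its weight is
$$w=D_*^{c'}\prod_{\text{small groups}}\nu_{\text{size}}\prod_{\text{extra edges}}\frac{\text{size of the group}}m.$$

A *full code* $\mathsf z$ consists of the code of $\Gamma$ and the *set* of codes of the free trees, without multiplicities. Let $w(\mathsf z)$ be the product of their weights, and let $|\mathsf z|\le c$ be their total number of victims. We consider only codes of simple graphs that satisfy (8) and have victim degrees at most $\Lambda$.

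A full code is *realized* if distinct victims and distinct groups of the stated sizes carry all its edges, with the children of each large group in increasing order. If large group $j$ has $t_j$ children, the victims can be chosen in at most $k^{|\mathsf z|}/\prod_jt_j!$ ways. A small group of size $d$ can be chosen in at most $n_d$ ways, and each edge has probability at most size$/m$. Since $D_j^{t_j}/t_j!\le D_*^{t_j}e^{D_j/D_*}$, (7) gives
$$P(\mathsf z\text{ is realized})\le e^cp^{|\mathsf z|}w(\mathsf z). \tag{9}$$

**Step 3: A weighted count.** Let $q=pm^{3\eta}<1$. We claim that
$$\sum_{\mathsf z}q^{|\mathsf z|}w(\mathsf z)^\theta\le m^{o(c)}. \tag{10}$$

A free tree with $t$ victims has at most $t(\Lambda+1)$ vertices, so it has $m^{o(t)}$ possible shapes. By (1), summing $\prod\nu^\theta$ over its sizes gives at most $C_0^{t\Lambda}=m^{o(t)}$. The sum over single free-tree codes is thus at most
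$$\sum_{t\ge1}m^{o(t)}\,qm^\theta\,(qD_*^\theta)^{t-1}\le c,$$
by (6) with $g=0$ and $g=1$. The sum over sets of such codes is at most $e^c$.

The forest of $\Gamma$ has at most $c(\Lambda+3)$ vertices. Its shape, marks and sizes, and the number of extra edges at each victim, contribute $m^{o(c)}$ in the same way. By (7), summing $(\text{size}/m)^\theta$ over the possible endpoints of one extra edge gives at most
$$\xi=2\Lambda c\,(D_*/m)^\theta=c\,m^{-\theta b+o(1)}.$$
By (8), the sum over codes of $\Gamma$ is at most
$$m^{o(c)}\max_{c'\le c}\bigl(qD_*^\theta\max(1,\xi)^{h-2}\bigr)^{c'}.$$
The bracket is at most one, by (6) with $g=1$ and $g=h-1$. This proves (10).

**Step 4: Conclusion.** Call $\mathsf z$ *heavy* if $w(\mathsf z)\ge m^{-\eta c}$. By (9) and (10), some non-heavy code is realized with probability at most $m^{-(1-\theta)\eta c+o(c)}$. The sum of these bounds over $c\ge1$ tends to zero.

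Each heavy code contributes at least $q^cm^{-\eta c}$ to (10). So there are at most $p^{-c}m^{-2\eta c+o(c)}$ heavy codes. A pattern is determined by its full code and the multiplicities of its free trees, and there are at most $2^c$ choices of multiplicities. Take $\mathcal T_c$ to be the set of patterns obtained in this way from heavy codes. ∎

## Appendix C: Proof of Proposition 3

Let $U=[k]\setminus C$, and let $\mathcal D$ be the domain of $\pi$. For a group $S$ of size $d$, put $A=\phi^{-1}(S)$ and $B=\phi'^{-1}(S)$. For $i\in\mathcal D$, we have $i\in B$ exactly when $\pi(i)\in A$. For $i\notin\mathcal D$, the user $\phi'(i)$ lies outside the range of $\phi$. The transition kernel from $A$ to $B$ therefore has the form
$$W(A,B)=\mathbf 1\{B\cap C=\pi^{-1}(A\cap C)\}\;W_{d-|A\cap C|}(A\cap U,B\cap U),$$
where $W_f$ is a kernel on the subsets of $U$ of size at most $f$. All these subsets are possible, since $d=o(m)$ by (1).

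**Step 1: A trace bound.** We show that
$$\operatorname{tr}W_f^\ell\le1+8p\qquad\text{for all }f\text{ and all }\ell\ge1. \tag{11}$$
The monomials $x_I(A)=\mathbf 1\{I\subseteq A\}$, for $I\subseteq U$ and $|I|\le f$, form a basis of the functions on the state space. With $t=|I\setminus\mathcal D|$,
$$(W_fx_I)(A)=x_{\pi(I\cap\mathcal D)}(A)\,\frac{(f-|A|)_t}{(m-k)_t}.$$
So $W_f$ is block triangular with respect to degree. For $|I'|=|I|$, the coefficient of $x_{I'}$ has absolute value
$$\frac{t!}{(m-k)_t}\,\mathbf 1\{I'\supseteq\pi(I\cap\mathcal D)\}.$$

Define a matrix $M$ on $U$ by $M(i,i')=\mathbf 1\{i'=\pi(i)\}$ for $i\in\mathcal D$, and $M(i,i')=2/m$ for $i\notin\mathcal D$. Since $t\le k\le m/4$, the coefficient above is at most the permanent $\operatorname{per}M[I,I']$.

For nonnegative matrices, expanding the permanents gives
$$\sum_{I'}\operatorname{per}M[I,I']\operatorname{per}M'[I',I'']\le\operatorname{per}(MM')[I,I''].$$
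Also, the sum of the principal permanents of a matrix is a sum over collections of disjoint cycles. It is therefore at most the exponential of the total cycle weight. Hence
$$\operatorname{tr}W_f^\ell\le\sum_{I\subseteq U}\operatorname{per}M^\ell[I,I]\le\exp\Bigl(\sum_{i\ge1}\frac{\operatorname{tr}M^{\ell i}}i\Bigr). \tag{12}$$

Let $\chi_t$ be $2/m$ times the number of paths of $\pi$ with at least $t$ vertices, counting isolated vertices as paths. The sequence $\chi_t$ is nonincreasing, and its sum is at most $\epsilon:=2p$. The matrix $M$ is a rank-one perturbation of the nilpotent shift along the paths. By the matrix determinant lemma, $\det(\mathrm{Id}-zM)=1-\sum_t\chi_tz^t$. Expanding the logarithm of this identity, the exponent in (12) equals
$$\ell\sum_{r\ge1}\frac1r\sum_{\ell\,\mid\,t_1+\dots+t_r}\chi_{t_1}\cdots\chi_{t_r}.$$

In each term, some $t_i$ is at least $\ell/r$. Choose its index in $r$ ways and fix the other lengths, so that $t_i$ runs through one residue class modulo $\ell$. The first permitted $\chi_{t_i}$ is at most $r\epsilon/\ell$, because $\chi_t\le\epsilon/t$. The later ones sum to at most $\epsilon/\ell$, by monotonicity. The exponent is thus at most $\sum_{r\ge1}(r+1)\epsilon^r\le6p$, and (11) follows.

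**Step 2: Summation over groups.** The sum in the proposition factors over sizes. For a size with $r=n_d$ groups, passing from multisets to sequences turns its factor into
$$\frac1{r!}\sum_{(A_1,\dots,A_r)}\ \sum_{\sigma\in\mathrm{Sym}(r)}\ \prod_{v=1}^rW(A_v,A_{\sigma(v)}). \tag{13}$$
Here the sets $E_v=A_v\cap C$, including the empty ones, must form the multiset prescribed by $T$. Let $R$ be the product of the factorials of its multiplicities.

There are $r!/R$ sequences $(E_v)$. A permutation contributes only if $E_{\sigma(v)}=\pi^{-1}(E_v)$ for all $v$. There is no such permutation unless $\pi$ preserves the multiset, and in that case there are exactly $R$.

For each such $\sigma$, summing over the sets $A_v\cap U$ gives one trace of the form (11) per cycle of $\sigma$. So (13) is at most the average of $(1+8p)^{\#\text{cycles}(\sigma)}$ over the contributing permutations. Each position with $E_v\neq\emptyset$ contributes at most $1+8p$. The positions with $E_v=\emptyset$ are permuted uniformly, and together contribute at most
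$$\prod_{i=1}^n(1+8p/i)\le(en)^{8p}.$$
Multiplying over the $Z$ sizes proves the proposition. ∎

## Appendix D: Proof of Theorem 1

By continuity, choose $\gamma<\gamma_0$ and $\theta>\theta_0$ with $\kappa<\kappa_{\gamma,\theta}(y)$, and then $\eta$ satisfying (3). By Proposition 1(a), it suffices to prove the claims uniformly over sizes satisfying (1), for each fixed $C_0$. We condition on such sizes.

**Step 1: Second moment.** For independent uniform injections $\phi,\phi'$ with cycle set $C$, define
$$Q_c=E_{\phi,\phi'}\Bigl[\mathbf 1\{|C|=c\}\sum_{\mathsf h\text{ good}}P(H_{\phi'}=\mathsf h\mid H_\phi=\mathsf h)\Bigr].$$
Let $c\ge c_0$. Every size that occurs has $\nu_d\ge1/m$, so $Z\le C_0m^\theta$. By (3) with $g=0$, we have $pm^\theta\le cm^{-5\eta}$. A good $\mathsf h$ has at most $c\Lambda$ pairs in its restriction to $C$. Thus the exponential factor in Proposition 3 is $e^{o(c)}$.

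There are $\binom kc$ choices of $C$. A given permutation of $C$ equals $\pi|_C$ with probability at most $1/(m)_c\le(2/m)^c$. By the orbit–stabilizer theorem, each pattern accounts for exactly $c!$ pairs consisting of a restriction $T$ and a permutation preserving $T$. Propositions 2 and 3 now give
$$Q_c\le(2p)^c|\mathcal T_c|\,e^{o(c)}\le(3m^{-\eta})^c,\qquad\text{so}\qquad\sum_{c\ge c_0}Q_c=O(m^{-\eta}). \tag{14}$$

**Step 2: Planting.** Now draw $\phi'$ from the posterior given $(G,H)$, conditionally independently of $\phi$. Relative to independent uniform injections, the triple $(G,\phi,\phi')$ has density
$$\frac{\mathbf 1\{H_\phi=H_{\phi'}\}}{P_{H|G}(H_\phi\mid G)}.$$
The event $P_{H|G}(H\mid G)<m^{-\eta/2}P_H(H)$ has probability at most $m^{-\eta/2}$. Every victim on which $\phi$ and $\phi'$ agree lies in $C$. Therefore
$$P\bigl(\#\{i:\phi(i)=\phi'(i)\}\ge c_0\bigr)\le P(H\text{ not good})+m^{-\eta/2}+m^{\eta/2}\sum_{c\ge c_0}Q_c\to0. \tag{15}$$

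**Step 3: Exposure.** Suppose an attack achieves $(y,\rho)$-exposure with probability $\epsilon$. We may take it to be deterministic. By Jensen's inequality, its output succeeds for both $\phi$ and $\phi'$ with probability at least $\epsilon^2$.

Condition on this event and on $(G,H)$, and let $z\ge m^y$ be the number of selected victims. The two sets of correctly named victims are independent and identically distributed, and each has at least $\rho z$ elements. By Cauchy–Schwarz, their intersection has mean size at least $\rho^2z$. So it has size at least $\rho^2z/2$ with probability at least $\rho^2/2$.

That size is a positive integer, and it is at least $c_0$ for large $m$. The two injections agree on the intersection. Hence $\epsilon^2\rho^2/2$ is bounded by (15), and $\epsilon\to0$.

**Step 4: Independence.** If $y=0$, then $c_0=1$ and $pm^\theta\le m^{-5\eta}$. Proposition 3 gives $Q_0\le1+o(1)$. Consider the truncated likelihood ratio
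$$\mathbf 1\{H\text{ good}\}\,P_{H|G}(H\mid G)/P_H(H).$$
Under the product law, it has mean $1-o(1)$ and second moment $\sum_{c\ge0}Q_c\le1+o(1)$. It therefore tends to one in $L^2$, which gives the total variation statement. ∎

## Appendix E: Proof of Theorem 2

Here $(\gamma,\theta)=(\gamma_0,\theta_0)$. Choose $g$, $u\in(y,1)$ and $\eta>0$ with $F_g(u)+3\eta\le\kappa$. Put
$$b=b(u),\qquad \zeta=(1-gb)^++\eta,\qquad x=\frac{\zeta}{J(\delta+s)},$$
with $J$ large enough that $x<\min(1-b,1/\alpha)$. The hubs are $\mathcal J_{1-b}$ and the markers are $\mathcal J_x$.

Condition on sizes satisfying Proposition 1(b). There are $N=\Theta(m^u)$ hubs and $\Theta(m^{1-(\alpha-1)x})$ markers, which gives the query bound. The sum of $D_j/m$ is
$$\nu_{\rm hub}=\Theta(m^{u-b})=\Theta(m^{-\gamma(1-u)})\quad\text{over hubs},\qquad \nu_{\rm mark}=\Theta(m^{-\delta x})\quad\text{over markers}.$$
Over the markers of any one size, it is $O(m^{-(\delta+s)x})$.

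**Step 1: There are many usable victims.** A user's memberships in different groups are independent. So the expected number of victims in at least $g$ hubs and at least $J$ markers is
$$\bar z=\Theta(k\,\nu_{\rm hub}^g\nu_{\rm mark}^J)=\Theta\bigl(m^{\kappa-g\gamma(1-u)-(1-\theta)\zeta}\bigr)=\Omega(m^{u+2\eta}).$$
The membership indicators of independent uniform subsets are negatively associated [17]. This means that increasing functions of disjoint sets of these indicators have nonpositive covariance. The count above thus has variance at most $\bar z$. Since $\nu_{\rm hub},\nu_{\rm mark}\to0$, the expected number of these victims who are not eligible is $o(\bar z)$.

Given the memberships of an eligible victim, another user belongs to the groups independently, with probabilities at most $D_j/(m-1)$. The expected number of other eligible users with the same tag is
$$O(m\,\nu_{\rm hub}^g\,m^{-\zeta})=O(N^gm^{-\eta}).$$
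By Markov's inequality, the victim is usable with probability $1-O(m^{-\eta/2})$. Hence w.h.p. the number $z$ of usable victims is $(1+o(1))\bar z\ge m^{u+\eta}$.

If $g=0$, every usable victim has a unique tag, and all names are correct. Assume from now on that $g\ge1$.

**Step 2: Every solution names most victims correctly.** Identify pseudonyms with their true hubs, so that $\sigma$ is a permutation. Call two eligible users *related* if they have the same tag and their hub sets $A,A'$ satisfy $A'\in\{A,\sigma A,\sigma^{-1}A\}$. This relation is symmetric.

List the eligible users with the usable victims last, breaking ties by user index. A usable victim *clashes* if she is related to an earlier user. Put $\epsilon=(1-\rho)/4$. Let $\mathcal B$ be the event that $z\ge m^{u+\eta}$ and that, for some $\sigma$, at least $\epsilon z$ victims clash.

Temporarily replace the hub memberships by independent Bernoulli$(D_j/m)$ variables. Condition on $\phi$, on the marker memberships, and on which users have exactly $g$ hubs. This fixes eligibility, tags and usability. The hub sets of eligible users are then independent, and each takes any given value with probability $O(N^{-g})$.

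Fix $\sigma$ and reveal these sets in the listed order. Given the past, each usable victim clashes with probability $O(m^{-\eta/2})$. So $\epsilon z$ or more clashes occur with probability at most
$$2^z\,O(m^{-\eta/2})^{\epsilon z}\le e^{-z}.$$
The true law is the Bernoulli law conditioned on the $N$ hub sizes. Each size is a mode of its binomial law, so the conditioning event has probability at least $(m+1)^{-N}$. Under the true law, therefore,
$$P(\mathcal B)\le(m+1)^N\,N!\,\exp(-m^{u+\eta})\to0.$$

Non-clashing victims with the same tag have distinct hub sets, so each clashing victim is related to at most three of them. A non-clashing victim can be related only to later victims, and those victims clash. Outside $\mathcal B$, for every $\sigma$, all but at most $4\epsilon z$ usable victims are thus related to no other eligible user. The user named for a victim has her tag and hub set $\sigma A$. For each of these $\rho z$ or more victims, the named user must be the victim herself.

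**Step 3: Running time.** For $g=0$, no search is needed. For $g=1$, join a pseudonymous hub to a scanned hub if every tag of its usable victims occurs among the eligible members of the scanned hub. The search for $\sigma$ is then a bipartite perfect matching problem. Finally,
$$F_0(u)=u+1-\theta,\qquad F_1(u)=1-\theta(1-\gamma)(1-u),\qquad F_g(u)\ge1-(1-2\gamma)(1-u)\quad(g\ge2). \tag{16}$$
The inequality $\theta(1-\gamma)\ge1-2\gamma$ is equivalent to $s\ge3-\alpha$. In that case $F_g\ge F_1$ for all $g\ge2$, so we may take $g\le1$. ∎

## Appendix F: Proof of Corollaries 1–3

*Corollary 1.* For $s=1$, we have $\theta_0=1-\gamma_0=1/(\alpha-1)$. By (16), the minimum over $g$ is $\min(F_0,F_1)$, which is increasing in $u$. The two branches meet at $u=1/\alpha$, where both equal $1-1/(\alpha(\alpha-1))$. The attack with $g=0$ treats victims separately.

*Corollary 2.* The minimum of $F_0$ is $1-\theta_0=\delta/(\delta+s)$. For $g\ge1$, the function $F_g$ is piecewise linear, with $F_g(0)\ge1-\theta_0$ and $F_g(1)=1$. Its only possible breakpoint is
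$$u_g=\frac{1-(g-1)\delta}{g},\qquad\text{where}\qquad F_g(u_g)=\frac{1+(g-1)^2\delta}{g}.$$
If $u_g<0$, the last expression exceeds one and does not affect the minimum. This proves (4). The expression is below one exactly when $g\ge2$ and $(g-1)\delta<1$. Such a $g$ exists exactly when $\alpha<3$.

*Corollary 3.* We have $F_g(u)>u$ for $u<1$, and $F_g(1)\ge1$. So $\kappa^*(\kappa)>\kappa$. By continuity, there is $y\ge0$ with $\kappa^*(y)>\kappa$ and $m^y\le k$ for large $m$. Suppose a rule names victim $1$ correctly with probability at least $\epsilon>0$. By symmetry, it can be applied to every victim, and the expected fraction of correct names is at least $\epsilon$. This gives $(y,\epsilon/2)$-exposure with probability at least $\epsilon/2$, which contradicts Theorem 1 for large $m$. ∎

## References

[1] M. Shariatnasab, F. Shirani, Z. Anwar, "Privacy limits in power-law bipartite networks under active fingerprinting attacks," arXiv:2202.05895, 2022.

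[2] G. Wondracek, T. Holz, E. Kirda, C. Kruegel, "A practical attack to de-anonymize social network users," IEEE Symposium on Security and Privacy, 2010.

[3] F. Shirani, S. Garg, E. Erkip, "Optimal active social network de-anonymization using information thresholds," arXiv:1801.06498, 2018.

[4] M. Shariatnasab, F. Shirani, E. Erkip, "Fundamental privacy limits in bipartite networks under active attacks," arXiv:2106.04766, 2021.

[5] A. Narayanan, V. Shmatikov, "Robust de-anonymization of large sparse datasets," IEEE Symposium on Security and Privacy, 2008.

[6] R. Kumar, J. Novak, B. Pang, A. Tomkins, "On anonymizing query logs via token-based hashing," WWW, 2007.

[7] F. Giannotti, L. V. S. Lakshmanan, A. Monreale, D. Pedreschi, H. Wang, "Privacy-preserving mining of association rules from outsourced transaction databases," IEEE Systems Journal, 7(3), 2013.

[8] D. Cullina, P. Mittal, N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829, 2018.

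[9] S. Bakirtas, E. Erkip, "Database matching under noisy synchronization errors," arXiv:2301.06796, 2023.

[10] Y. Wu, J. Xu, S. H. Yu, "Testing correlation of unlabeled random graphs," Annals of Applied Probability, 2023.

[11] J. Ding, H. Du, "Matching recovery threshold for correlated random graphs," arXiv:2205.14650, 2022.

[12] C. H. M. Shiu, H. V. Cheng, L. Wang, "Information-theoretic limits on exact subgraph alignment problem," arXiv:2601.05173, 2026.

[13] D. Z. Lee, F. Pernice, A. Rajaraman, I. Zadik, "The fundamental limits of recovering planted subgraphs," arXiv:2503.15723, 2025.

[14] D. Achlioptas, A. Coja-Oghlan, "Algorithmic barriers from phase transitions," FOCS, 2008.

[15] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.

[16] C. Mao, Y. Wu, J. Xu, S. H. Yu, "Testing network correlation efficiently via counting trees," Annals of Statistics, 2024.

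[17] K. Joag-Dev, F. Proschan, "Negative association of random variables with applications," Annals of Statistics, 11(1), 1983.
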